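# Sharp convexity thresholds for the sigmoid approximation of linear probabilistic constraints at small risk levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing the indicator in a probabilistic constraint by a sigmoid of width $\mu$ gives an approximation that is usually treated as nonconvex. This paper determines how small $\mu$ can be if convexity of the feasible set is to be guaranteed. The constraints are affine in the decision and have standard deviation at most one, and the risk level $\alpha$ tends to zero. Let $\beta_*=0.4429\ldots$ solve $\pi\beta=\sqrt2\sin\pi\beta$. For a fixed number $m\ge2$ of jointly Gaussian rows whose dependence is uniformly nondegenerate, the threshold is asymptotic to $\beta_*/\sqrt{2\log(1/\alpha)}$. For arbitrarily many independent log-concave rows, it tends to $\beta_*$. For a single log-concave row, its order is $\alpha/\log(1/\alpha)$. None of the bounds depends on the number of decision variables. For two perfectly correlated Gaussian rows, convexity can fail for every $\mu$.

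**Keywords:** Probabilistic constrained optimization problem; Sigmoid function; Convexity; Lower bound; Log-concave distribution

## 1 Introduction

Decisions in production, finance and engineering often have to satisfy several random inequalities at once with a prescribed reliability. This requirement leads to the probabilistic constrained optimization problem

$$\min_{x\in X}h(x)\quad\text{s.t.}\quad p(x):=\Pr\{c(x,\xi)>0\}\le\alpha, \tag{PCOP}$$

where $c=\max\{c_1,\dots,c_m\}$ and $h$ is convex. Ren, Xiong, Yan and Gu [1] replace its feasible set $\Omega$ by

$$\Omega_\mu=\{x\in X:\tilde p(x,\mu)\le\alpha\},\qquad \tilde p(x,\mu)=E\big[\sigma(c(x,\xi)/\mu)\big],\qquad \sigma(t)=\frac1{1+e^{-t}}.$$

They study the limit $\mu\searrow0$. Since $\Omega_\mu$ may be nonconvex, they compute Karush–Kuhn–Tucker (KKT) points by the sequential convex approximation method of Hong et al. [2]. If $\Omega_\mu$ is convex, such points are global solutions of the smoothed problem. We ask for which $\mu$ this improvement can be guaranteed.

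Convexity of $\Omega$ itself has a long history. Prékopa [3] established it for log-concave random right-hand sides. With random coefficients and $\alpha\le1/2$, a single linear constraint is convex for Gaussian data [4], and more generally for symmetric log-concave data [5, 6]. Henrion and Strugarek [7] treated independent Gaussian rows when $\alpha$ is below a level that depends on the means and on the eigenvalues of the covariance matrices. Further results of this eventual type, under structural conditions, are given in [8, 9].

Convex approximations are usually obtained from convex majorants of the indicator, as in the conditional value-at-risk and Bernstein approximations [10, 11]. Sigmoidal approximations [1, 12] give up convexity of the integrand in exchange for accuracy. Peña-Ordieres et al. [13] work with a smoothed quantile, which we also use, and illustrate that smoothing removes the inward kinks caused by sampling. To our knowledge, the amount of smoothing that guarantees convexity of $\Omega_\mu$ has not been determined.

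We answer this question as $\alpha\searrow0$ for affine constraints with standard deviation at most one. Put $\ell=\sqrt{2\log(1/\alpha)}$.

- For $m\ge2$ jointly Gaussian rows, with $m$ and a nondegeneracy constant $\lambda>0$ fixed, the threshold is $(\beta_*+o(1))/\ell$. The constant $\beta_*$ depends on neither $m$ nor $\lambda$.
- For independent log-concave rows, in any number, it is $\beta_*+o(1)$.
- For one log-concave row, not necessarily symmetric, it has order $\alpha/\log(1/\alpha)$.

Section 2 contains the lower bounds and the matching upper bounds. Section 3 shows that nondegeneracy cannot be dropped and measures the accuracy that convexity costs. Section 4 concludes.

## 2 Materials and methods

### 2.1 Sigmoid approximation to PCOP

#### 2.1.1 Sigmoid function

We use the elementary relations

$$\sigma''=(1-2\sigma)\sigma',\qquad 0<-(\log\sigma')''\le\tfrac12,\qquad \tfrac14e^{-|t|}\le\sigma'(t)\le\min\{\sigma(t),e^{-|t|}\},$$

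and the Laplace transform

$$M(\kappa):=\int\sigma'(t)e^{-\kappa t}\,dt=\frac{\pi\kappa}{\sin\pi\kappa},\qquad|\kappa|<1.$$

The function $M$ increases on $[0,1)$. Let $\beta_*\in(0.44,0.45)$ be the solution of $M(\beta_*)=\sqrt2$. The probability density proportional to $\sigma'(t)e^{-\kappa t}$ has variance

$$H(\kappa)=(\log M)''(\kappa)=\frac{\pi^2}{\sin^2\pi\kappa}-\frac1{\kappa^2}=\sum_{n\ne0}\frac1{(n-\kappa)^2}.$$

**Proposition 2.1** *The number $\beta_*$ has the following properties.*

(i) *The quadratic form $(a_0,a_1)\mapsto\int\sigma''(t)(a_0+a_1t)^2e^{-\beta t}dt$ is positive definite for $\beta_*<\beta<1$, and takes negative values for $0<\beta<\beta_*$.*

(ii) *If $|\kappa|<1$, $B>\beta_*$ and $B^2\ge\beta_*^2(1+2(B-\kappa))$, then $B^2H(\kappa)>1$.*

*Proof* (i) Put $I(\beta)=\int\sigma''(t)e^{-\beta t}dt=\beta M(\beta)>0$. The form equals $a_0^2I-2a_0a_1I'+a_1^2I''$. Its determinant is $I^2(\log I)''=I^2(M^2-2)/\beta^2$.

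(ii) Let $g=H^{-1/2}$. This even function is concave on $(-1,1)$, being a power mean with exponent $-2$ of the positive affine functions $|n-\kappa|$. Hence $g\le g(0)=\sqrt3/\pi<0.56$, and we may suppose that $B<0.56$.

We have $g(\beta_*)=\beta_*$ and $-g'(\beta_*)=\beta_*^3\sum_{n\ne0}(n-\beta_*)^{-3}$. In the order $n=1,-1,2,-2,\dots$, this series alternates and its terms decrease in modulus. Therefore

$$0<-g'(\beta_*)\le\big(\beta_*/(1-\beta_*)\big)^3<0.55.$$

The hypothesis gives

$$\beta_*-\kappa\le(B-\beta_*)\Big(\frac{B+\beta_*}{2\beta_*^2}-1\Big)\le1.7\,(B-\beta_*).$$

By concavity, $g(\kappa)\le\beta_*+0.55\cdot1.7\,(B-\beta_*)<B$. □

#### 2.1.2 Convexity threshold

Write $\operatorname{sd}$ for standard deviation. We make the following assumption throughout.

**Assumption 1** The set $X\subset\mathbb R^d$ is convex, and $c_i(x,\xi)=\xi_i^T(x,1)$ for random rows $\xi_i\in\mathbb R^{d+1}$. Moreover, $\operatorname{sd}(c_i(x,\xi))\le1$ for all $x\in X$ and all $i$.

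A bound $s$ in place of 1 multiplies all thresholds by $s$. We consider three classes of instances. In each of them, $d$ and the means are arbitrary, and a row may have a singular covariance matrix.

- $\mathcal G(m,\lambda)$, for $0\le\lambda\le1$: there are at most $m$ jointly Gaussian rows, and for all vectors $v_i$,
$$\operatorname{Var}\Big(\sum_iv_i^T\xi_i\Big)\ge\lambda\sum_i\operatorname{Var}(v_i^T\xi_i). \tag{1}$$
- $\mathcal I$: there are finitely many independent rows, each with a log-concave law.
- $\mathcal S$: there is one row, and its law is log-concave.

Independent rows satisfy (1) with $\lambda=1$. Every Gaussian matrix whose random entries have a nonsingular joint covariance satisfies it with some $\lambda>0$.

The *convexity threshold* of a class $\mathcal C$ is

$$\mu_{\mathcal C}(\alpha)=\sup\{\mu>0:\ \Omega_\mu\text{ is nonconvex for some instance in }\mathcal C\}.$$

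Scaling the rows down shows that every $\mu<\mu_{\mathcal C}(\alpha)$ admits a nonconvex instance. Convexity is tested on segments, so requiring $X$ to be compact, as in [1], does not change the threshold.

Log-concavity is preserved by affine images and by convolution [3]. We also need the following facts from [14, Sect. 5].

- **(L1)** A log-concave real random variable $Y$ satisfies $\Pr\{|Y|>r(EY^2)^{1/2}\}\le e^{1-r}$. In particular, $EY^4\le C(EY^2)^2$ with an absolute constant $C$.
- **(L2)** If such a $Y$ is not constant, its density is at most $1/\operatorname{sd}(Y)$, and $\Pr\{Y\ge EY\}\ge1/e$.
- **(L3)** A log-concave density on $\mathbb R$ or $\mathbb R^2$ with identity covariance is at most an absolute constant $C$. It is at least $1/C$ within distance $1/9$ of its mean.

Define the smoothed quantile $q(x)$ by $E[\sigma((c(x,\xi)-q(x))/\mu)]=\alpha$. Then $\Omega_\mu=\{x\in X:q(x)\le0\}$.

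Call an instance *regular* if $(\xi_1,\dots,\xi_m)$ has a positive density in the Schwartz class. For a regular instance, a point $x\in X$ and a direction $v\ne0$, define the *test pair* $(Z,W)$ by

$$Z_i=\frac{c_i(x,\xi)-q(x)}\mu,\qquad W_i=\frac{\xi_i^T(v,0)-\partial_vq(x)}\mu.$$

Since $(x,1)$ and $(v,0)$ are linearly independent, $(Z,W)$ has a positive Schwartz density $\varrho$. Also $E[\sigma(\max_iZ_i)]=\alpha$ and $\operatorname{sd}(Z_i)\le1/\mu$. Let $\Gamma_i=\{z:z_i=\max_jz_j\}$, and put

$$A_i=E[\sigma''(Z_i)W_i^2;\,Z\in\Gamma_i],\qquad R_{ij}[g]=\int_{z\in\Gamma_i\cap\Gamma_j}\sigma'(z_i)\,g\,\varrho\;dz_{-j}\,dw.$$

Here $dz_{-j}$ is Lebesgue measure in the coordinates other than $z_j$, so that $R_{ij}=R_{ji}$.

**Proposition 2.2** *Fix $\alpha$, $\mu$ and one of the three classes. Every test pair satisfies $\sum_iE[\sigma'(Z_i)W_i;Z\in\Gamma_i]=0$. If every test pair in the class also satisfies*

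$$Q:=\sum_iA_i+\sum_{i<j}R_{ij}[(W_i-W_j)^2]\ge0, \tag{2}$$

*then $\Omega_\mu$ is convex for every instance in the class.*

*Proof* Let $\Psi(z)=\sigma(\max_iz_i)$. For a regular instance,

$$E[\Psi(Z+\theta W-y\mathbf 1)]=\int\Psi(z)\,\varrho(z-\theta w+y\mathbf 1,w)\,dz\,dw$$

is smooth in $(\theta,y)$ and has a negative derivative in $y$. Thus $q$ is smooth along lines, by the implicit function theorem.

We have $\partial_i\Psi=\sigma'(z_i)\mathbf 1_{\Gamma_i}$. Differentiating once more in the sense of distributions shows that the second derivative in $\theta$ at $(0,0)$ is $Q$. Implicit differentiation now gives the first assertion, and shows that $\partial_v^2q(x)$ has the sign of $Q$. Hence (2) makes $q$ convex.

For a general instance, restrict $X$ to a segment. Replace $\xi$ by $(\xi+\varepsilon G)/(1+K\varepsilon)$, where $G$ is an independent standard Gaussian vector and $K$ bounds $|(x,1)|$ on the segment. This gives a regular instance in the same class. Its smoothed quantile converges pointwise to $q$ as $\varepsilon\searrow0$, so $q$ is convex. □

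### 2.2 Lower bound for joint constraints

Consider the constraint

$$\Pr\{x_1\zeta_1-y_1\le0,\ x_2\zeta_2-y_2\le0\}\ge1-\alpha,\qquad x_i\in[0,1],\quad y_i\in\mathbb R, \tag{3}$$

where $\zeta_1,\zeta_2$ are independent and either both standard normal or both standard exponential.

**Theorem 2.3** *Let $\varepsilon>0$, and let $\alpha$ be sufficiently small. The set $\Omega_\mu$ of (3) is nonconvex for every $\mu\le(\beta_*-\varepsilon)/\ell$ in the normal case, and for every $\mu\le\beta_*-\varepsilon$ in the exponential case.*

*Proof* Fix $0<\beta<\beta_*$. By Proposition 2.1(i), there are $a_0,a_1$ for which the function

$$g(\theta)=\int\sigma\big(t+\theta(a_0+a_1t)\big)e^{-\beta t}\,dt,$$

which is smooth near 0, has $g''(0)<0$. Fix a small $\theta>0$ and a number $K$ with $g(\theta)+g(-\theta)<K<2g(0)$.

Put $Z_i=s\zeta_i-b$, and let $f$ be its density. In the normal case take $b=\beta s^2$, and in the exponential case take $s=1/\beta$. Choose the remaining parameter so that $f(0)=\alpha/K$. In the normal case this gives $s\sim\ell/\beta$. In both cases $f(t)\le f(0)e^{-\beta t}$. As $\alpha\searrow0$, we have $f(t)/f(0)\to e^{-\beta t}$ and $\Pr\{Z_1\le t\}\to1$ for each $t$.

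If $\mu s(1+|a_1|\theta)\le1$, the rows

$$c_1=\mu\big(Z_1+\tau(a_0+a_1Z_1)\big),\qquad c_2=\mu\big(Z_2-\tau(a_0+a_1Z_2)\big),\qquad|\tau|\le\theta,$$

describe a segment of decisions in (3). At both endpoints, the inequality $\sigma(\max\{t,t'\})\le\sigma(t)+\sigma(t')$ gives

$$\tilde p\le f(0)\big(g(\theta)+g(-\theta)\big)<\alpha.$$

At the midpoint, Fatou's lemma gives

$$\tilde p=2\int\sigma(t)f(t)\Pr\{Z_1\le t\}\,dt\ge\big(2g(0)-o(1)\big)f(0)>\alpha.$$

So $\Omega_\mu$ is nonconvex. It remains to take $\beta$ close to $\beta_*$ and $\theta$ small. □

### 2.3 Correlated Gaussian rows

The next theorem shows that neither further rows nor nondegenerate correlations raise the constant in Theorem 2.3. The main difficulty is that one row may be masked by others, in the sense that it is the largest mostly when they nearly tie with it. Estimate (9) below shows that masking forces a steeper density, and Proposition 2.1(ii) shows that this gain is sufficient.

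**Theorem 2.4** *For every $m\ge2$ and $\lambda\in(0,1]$,*

$$\lim_{\alpha\searrow0}\ \sqrt{2\log(1/\alpha)}\ \mu_{\mathcal G(m,\lambda)}(\alpha)=\beta_*.$$

*Proof* The lower bound is Theorem 2.3. For the upper bound, fix $\beta>\beta_*$. By Proposition 2.2, it suffices to exclude a sequence of test pairs with $\alpha\to0$, $s_i:=\operatorname{sd}(Z_i)\le\ell/\beta$ and $Q<0$. We pass to subsequences freely. Constants $C$ depend only on $m,\lambda,\beta$. The proof has five parts.

*Part I: notation.* Let $Z$ have mean $-b$ and covariance $\Sigma$. Put

$$\|y\|^2=y^T\Sigma^{-1}y,\qquad|u|_\Sigma^2=u^T\Sigma u,\qquad V(z)=\tfrac12\|z+b\|^2,\qquad V_i=\partial_iV.$$

With $e_i$ denoting the coordinate vectors, the Cauchy–Schwarz inequality and (1) give

$$|y_i|\le s_i\|y\|,\qquad\|e_i\|\le\frac1{\sqrt\lambda\,s_i},\qquad|V_i(z)-V_i(z')|\le\|e_i\|\,\|z-z'\|. \tag{4}$$

Write $W=E[W\mid Z]+N$, where $N$ is independent of $Z$. We regard $W$ as an affine function of $(Z,N)$, and take derivatives $\partial_j$ in $Z_j$ with $N$ fixed. Up to a constant,

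$$N_i=\big(W_i-(\partial_iW_i)Z_i\big)-\sum_{j\ne i}(\partial_jW_i)Z_j,$$

and the first term involves only row $i$. Hence (1) yields

$$|\partial_jW_i|\le\frac{\operatorname{sd}(N_i)}{\sqrt\lambda\,s_j}\qquad(j\ne i). \tag{5}$$

Let $g(Z,N)$ be smooth, with $g$ and $\partial_ig$ of at most exponential growth. Integration in $z_i$ gives

$$\begin{aligned}\sum_{j\ne i}R_{ij}[g]&=E\big[\sigma'(Z_i)(gV_i-\partial_ig)-\sigma''(Z_i)g;\ Z\in\Gamma_i\big],\\ R_{ij}[g]&=E\big[\sigma'(Z_j)(\partial_ig-gV_i);\ Z\in\Gamma_j\big].\end{aligned} \tag{6}$$

Let $\nu_i$ be the law of $(Z,N)$ weighted by $\sigma'(Z_i)\mathbf 1_{\Gamma_i}(Z)$ and normalized. It is log-concave. Under it, $N$ keeps its law and remains independent of $Z$. Put

$$F_i=E[\sigma'(Z_i)W_i^2;\,Z\in\Gamma_i].$$

Let $z^i$ minimize $V(z)-\log\sigma'(z_i)$ over $\Gamma_i$. After $\frac12\|z-z^i\|^2$ is subtracted, this function is still convex and minimized at $z^i$, so it is nondecreasing along rays from $z^i$. Polar coordinates then show that

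$$\|Z-z^i\|\ \text{ is stochastically at most a }\chi_m\text{ variable under }\nu_i. \tag{7}$$

Put $T=\ell^{3/2}$. Call row $i$ *low* if $z^i_i<-T$ and *high* otherwise. We may assume that each row keeps its type along the sequence.

For a low row, (4) and (7) give $Z_i\to-\infty$ in $\nu_i$-probability. Since $\sigma''=(1-2\sigma)\sigma'$, the Cauchy–Schwarz inequality and (L1) imply

$$A_i=(1-o(1))F_i\qquad\text{for low rows}. \tag{8}$$

*Part II: the slope at a high row.* Fix a high row $i$, and write $z^*=z^i$. The optimality conditions at $z^*$ are

$$\nabla V(z^*)=Be_i-u,\qquad u\ge0,\quad u_i=0,\quad u_j(z_i^*-z_j^*)=0,\qquad B-\gamma=1-2\sigma(z_i^*),$$

where $\gamma=\sum_ju_j$. Fix $\beta'\in(\beta_*,\beta)$ and put $L=\ell\beta'/\beta$. We claim that

$$Bs_i\ge\|z^*+b\|\ge\max\Big\{L,\frac{L^2}{2s_i}\Big\},\qquad B\ge\beta'\sqrt{1+2\gamma}. \tag{9}$$

Let $a$ be a probability vector, and let $\bar\Phi$ be the standard normal tail. Since $a^TZ\le\max_jZ_j$, we have $\alpha\ge\sigma(-a^Tb+r|a|_\Sigma)\,\bar\Phi(r)$. For large $\ell$, uniformly in $0\le r\le L$,

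$$\frac\alpha{\bar\Phi(r)}\le C\ell\,e^{(r^2-\ell^2)/2}\le\sigma\big(-T-\tfrac12(L^2-r^2)\big).$$

Consequently,

$$a^Tb-T\ge r|a|_\Sigma+\tfrac12(L^2-r^2)\qquad(0\le r\le L). \tag{10}$$

Take $a=e_i$ and $r\in\{0,L\}$. This gives $z_i^*+b_i\ge\max\{Ls_i,L^2/2\}$, and the lower bound for $\|z^*+b\|$ follows from (4). If $\gamma>0$, take $a=u/\gamma$. Since $u^Tz^*=\gamma z_i^*\ge-\gamma T$, we obtain

$$u^T(z^*+b)\ge r|u|_\Sigma+\tfrac\gamma2(L^2-r^2)\ge0. \tag{11}$$

This also holds trivially if $\gamma=0$.

Now $z^*+b=\Sigma(Be_i-u)$. Thus $B(z_i^*+b_i)=\|z^*+b\|^2+u^T(z^*+b)>0$, so $B>0$. Moreover,

$$B^2s_i^2=\|z^*+b\|^2+2u^T(z^*+b)+|u|_\Sigma^2\ge\|z^*+b\|^2.$$

This proves the first assertion of (9). As $L/s_i\ge\beta'$, it also proves the second when $\gamma=0$.

If $\gamma>0$, then $Bs_i|u|_\Sigma\ge Bu^T\Sigma e_i=u^T(z^*+b)+|u|_\Sigma^2$. By (11) and the arithmetic–geometric mean inequality,

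$$Bs_i\ge r+\sqrt{2\gamma(L^2-r^2)}.$$

The choice $r=L/\sqrt{1+2\gamma}$ gives $Bs_i\ge L\sqrt{1+2\gamma}$, which completes the proof of (9).

*Part III: a variance bound.* For the same high row, we show that along a subsequence there is a fixed $\delta>0$ with

$$|\partial_iW_i|\le(1-\delta)\,B\operatorname{sd}_{\nu_i}(W_i). \tag{12}$$

Let $J=\{j:Bs_j\ge\ell^{2/3}\}$, which contains $i$, and let $e_J=\sum_{j\in J}e_j$. By (4), $\|e_J\|\le CB\ell^{-2/3}$. For $j\notin J$, (4) and (9) give $z_j^*+b_j\le s_jBs_i\le\ell^{5/3}/\beta$. Together with $b_j-T\ge L^2/2$ from (10), this yields

$$z_i^*-z_j^*\ge L^2/2-\ell^{5/3}/\beta\ge L^2/3.$$

In particular, $u_j=0$ for $j\notin J$.

Define $\nu'$ like $\nu_i$, but impose $Z_j\le Z_i$ only for $j\in J$. The minimizer $z^*$ is unchanged, so (7) holds for $\nu'$. Hence each $Z_j-z_j^*$ is $O(\ell)$ in $\nu'$-probability, and $\nu'(Z\in\Gamma_i)\to1$. For any constant $w$, (L1) now gives

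$$E_{\nu_i}(W_i-w)^2\ge E_{\nu'}[(W_i-w)^2;Z\in\Gamma_i]\ge(1-o(1))E_{\nu'}(W_i-w)^2.$$

Therefore $\operatorname{sd}_{\nu_i}(W_i)\ge(1-o(1))\operatorname{sd}_{\nu'}(W_i)$.

The constraints defining $\nu'$ involve only $Y=Z-Z_ie_J$. Given $Y$, the variable $Z_i$ has a density on the whole line proportional to

$$\sigma'(t)\exp\big(-at-\tfrac12\|e_J\|^2t^2\big),\qquad a=e_J^T\nabla V(Y).$$

Let $\tau^2=E_{\nu'}\operatorname{Var}(Z_i\mid Y)$. We claim that $\liminf B\tau>1$ along a subsequence.

Suppose first that $B\ge3/4$. The Fisher information of the displayed density is at most $\frac12+\|e_J\|^2$. By the Cramér–Rao inequality,

$$B^2\tau^2\ge\frac{B^2}{\frac12+\|e_J\|^2}\ge\frac98-o(1).$$

Otherwise, we may assume that $B\to B_0\in[\beta',3/4]$ and $\gamma\to\gamma_0$. By (9), $\gamma_0<1$, so $\kappa:=B_0-\gamma_0\in(-1,1)$. The relation $B-\gamma=1-2\sigma(z_i^*)$ shows that $z_i^*$ is bounded. Since $e_J^T\nabla V(z^*)=B-\gamma$,

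$$|a-(B-\gamma)|\le\|e_J\|\,\|Z-z^*\|+\|e_J\|^2|Z_i|\longrightarrow0$$

in $\nu'$-probability. The conditional variance therefore tends to $H(\kappa)$ in probability. Fatou's lemma, (9) and Proposition 2.1(ii) give $\liminf B^2\tau^2\ge B_0^2H(\kappa)>1$. This proves the claim.

Conditioning on $(Y,N)$ shows that $\operatorname{sd}_{\nu'}(W_i)\ge\tau\,|\sum_{j\in J}\partial_jW_i|$. By (5),

$$\sum_{j\in J\setminus\{i\}}|\partial_jW_i|\le CB\ell^{-2/3}\operatorname{sd}(N_i)\le CB\ell^{-2/3}\operatorname{sd}_{\nu_i}(W_i).$$

These estimates prove (12).

*Part IV: the contribution of a high row.* By (4) and (9), $\|e_i\|=o(B)$. Hence (4), (7) and (L1) give $E_{\nu_i}[W_i^2V_i]=(1+o(1))B\,E_{\nu_i}W_i^2$. By (12),

$$2|\partial_iW_i|\,|E_{\nu_i}W_i|\le(1-\delta)B\,E_{\nu_i}W_i^2.$$

The first identity in (6), with $g=W_i^2$, now yields

$$A_i+\sum_{j\ne i}R_{ij}[W_i^2]\ge(\delta-o(1))BF_i\qquad\text{for high rows}. \tag{13}$$

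*Part V: cross terms.* Let $i$ be high, let $j\ne i$ be any row, and put $D=\|z^i-z^j\|$. The optimality conditions give $V_i(z^i)=B$ and $V_i(z^j)\le0$. By (4),

$$B+|V_i(z^j)|\le\|e_i\|D.$$

Thus $D\ge\sqrt\lambda\,Bs_i$. From (9) and (4) we conclude that

$$D\to\infty,\qquad1/s_i+\|e_i\|\le CD,\qquad B+|V_i(z^j)|\le CD^2.$$

It follows from (12) and (5) that $|\partial_iW_k|\le CD^2(E_{\nu_k}W_k^2)^{1/2}$ for $k\in\{i,j\}$. Also $|V_i(z)|\le CD^2(1+\|z-z^k\|)$ for both values of $k$.

Let $\varphi$ be an affine function, 1-Lipschitz for $\|\cdot\|$, with $\varphi(z^i)=-D/2$ and $\varphi(z^j)=D/2$. Then

$$e^{\varphi(z)}\le e^{\|z-z^i\|-D/2},\qquad e^{-\varphi(z)}\le e^{\|z-z^j\|-D/2},\qquad|\partial_i\varphi|\le CD.$$

Apply the first identity in (6) to $W_i^2e^\varphi$ and the second to $W_j^2e^{-\varphi}$. The Cauchy–Schwarz inequality, (7) and (L1) give

$$R_{ij}[W_i^2e^\varphi]\le CD^2e^{-D/2}F_i,\qquad R_{ij}[W_j^2e^{-\varphi}]\le CD^2e^{-D/2}F_j.$$

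Since $2|W_iW_j|\le W_i^2e^\varphi+W_j^2e^{-\varphi}$, we obtain $R_{ij}[|W_iW_j|]=o(F_i+F_j)$.

Finally, discard the nonnegative terms of (2) that belong to pairs of low rows, and expand the remaining squares. By (8), (13) and the last estimate, $Q\ge(\delta'-o(1))\sum_iF_i$ for some $\delta'>0$. This contradicts $Q<0$. □

### 2.4 Independent log-concave rows

For independent rows, no bound on their number is needed, and the exponential law is asymptotically the worst case.

**Theorem 2.5** $\lim_{\alpha\searrow0}\mu_{\mathcal I}(\alpha)=\beta_*$.

*Proof* The lower bound is Theorem 2.3. Fix $\beta>\beta_*$ and consider a test pair with $\mu\ge\beta$. By Proposition 2.2, it suffices to show that each $A_i\ge0$ when $\alpha$ is small in terms of $\beta$ alone.

Choose $\beta_1\in(\beta_*,\min\{\beta,1\})$ and $\eta\in(0,1)$ with $\beta_2:=\eta^2\beta>\beta_1$. By Proposition 2.1(i), there are $T>0$ and $\delta\in(0,1)$ such that, for all $a_0,a_1$,

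$$(1-\delta)\int_{-T}^0\sigma''(t)(a_0+a_1t)^2e^{-\beta_1t}dt+\int_0^\infty\sigma''(t)(a_0+a_1t)^2e^{-\beta_1t}dt\ge0. \tag{14}$$

Let $\rho$ be the density of $(Z_i,W_i)$. By independence,

$$A_i=\int\sigma''(t)\,w^2\,G(t)\,\rho(t,w)\,dt\,dw,\qquad G(t)=\Pr\{Z_j\le t\text{ for all }j\ne i\}.$$

For small $\alpha$, we have $G(-T)\ge1-\alpha/\sigma(-T)\ge1-\delta$.

Let $\rho$ attain its maximum $\rho_0$ at $(t_0,w_0)$, and let $\bar t=EZ_i$. By (L1), $Ee^{\pm\eta\beta(Z_i-\bar t)}\le C$, where constants now depend only on $\beta$. For points $P=(t,w)$ and $P'$, log-concavity gives

$$\rho(\eta P+(1-\eta)P')\ge\rho(P)\rho(P')/\rho_0.$$

In the integral defining the exponential moment, substitute $\eta P+(1-\eta)P'$ with $P$ fixed, and apply Jensen's inequality in $P'$. The result is

$$C\ge(1-\eta)^2\,\frac{\rho(P)}{\rho_0}\,e^{\pm\beta_2(t-\bar t)}.$$

Taking $P=(t_0,w_0)$ shows that $|t_0-\bar t|\le C$. Hence $\rho(t,w)\le C\rho_0e^{-\beta_2|t-t_0|}$. Cantelli's inequality gives $\sigma(\bar t-1/\beta)\le2\alpha$, so $t_0\to-\infty$ uniformly as $\alpha\searrow0$.

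For $t>t_0$, change variables by $w=w_0+r(t-t_0)$. For fixed $r$, the resulting weight is

$$\omega(t)=(t-t_0)\,\rho\big(t,w_0+r(t-t_0)\big).$$

Concavity of $\log\rho$ along this ray implies, for $t\ge-T$ and small $\alpha$,

$$(\log\omega)'(t)\le\frac{1+\log C}{t-t_0}-\beta_2\le-\beta_1.$$

Since $\sigma''(t)$ has the sign of $-t$, it follows that $\sigma''(t)\omega(t)\ge\sigma''(t)\omega(0)e^{-\beta_1t}$ on $[-T,\infty)$. On each ray $w$ is affine in $t$, so (14) shows that the region $t\ge-T$ contributes nonnegatively to $A_i$. On $t<-T$ the integrand is nonnegative. □

### 2.5 A single log-concave row

A single constraint needs far less smoothing. We use the following bound. If $c(x,\xi)$ has density $f$, then $\int_0^\infty\sigma(-t)\,dt=\log2$ gives

$$|\tilde p(x,\mu)-p(x)|\le\mu\log2\cdot\sup f. \tag{15}$$

**Theorem 2.6** *There is an absolute constant $K_0$ such that, for all sufficiently small $\alpha$,*

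$$\frac{\alpha}{3\log(1/\alpha)}\le\mu_{\mathcal S}(\alpha)\le\frac{K_0\,\alpha}{\log(1/\alpha)}.$$

*Proof* Write $k(t)=\mu^{-1}\sigma'(t/\mu)$.

*Part I: lower bound.* We use a triangle, the classical example of a body with a nonconvex flotation curve. Let $(\zeta_1,\zeta_2)$ be uniform on $\{|\zeta_2|\le\zeta_1\le1\}$. Let $c=\zeta_1+\theta\zeta_2-y$, with $|\theta|\le1$ and $y\in\mathbb R$. Then $\Omega_\mu$ is the epigraph of a smooth even function $y(\theta)$. With $y_0=y(0)$, the derivative $y''(0)$ has the sign of

$$E[k'(\zeta_1-y_0)\zeta_2^2]=\tfrac23k(1-y_0)-2\int_0^1t^2k(t-y_0)\,dt.$$

Take $\mu=\alpha/(3\log(1/\alpha))$. By (15), $1-y_0\sim\alpha/2$. Thus $k(1-y_0)\le\alpha^{1/2+o(1)}$, while the integral tends to 1. Hence $y''(0)<0$.

*Part II: an integral estimate.* Consider a test pair with $Q<0$. Replace $\mu$ by $1/\operatorname{sd}(Z)$, which is at least as large, and replace $Z$ by $Z/\operatorname{sd}(Z)$. Then

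$$\operatorname{sd}(Z)=1,\qquad E[\sigma(Z/\mu)]=\alpha,\qquad E[k(Z)W]=0,\qquad E[k'(Z)W^2]<0.$$

We must bound $\mu$ from above. All constants below are absolute.

Choose an affine function $Y$ of $(Z,W)$ so that $(Z,Y)$ has identity covariance and mean $P_0=(-b,0)$. Let $\rho=e^{-V}$ be its density, and regard $W$ as an affine function of $P=(t,y)$. Since $\Pr\{Z>0\}\le2\alpha$, (L2) gives $b>0$.

Put $S=(P-P_0)\cdot\nabla V(P)$. Apply the inequality $(P-P')\cdot\nabla V(P)\ge V(P)-V(P')$ to all $P'$ with $|P'-P_0|\le1/9$. By (L3),

$$S\ge\tfrac19|\nabla V|+|V|-C.$$

The divergence of $(P-P_0)\,kW^2\rho$ has integral zero. Since $E[k(Z)W]=0$, this says that

$$b\,E[k'(Z)W^2]=E\Big[k(Z)W^2\Big(S+\frac Z\mu\tanh\frac Z{2\mu}-4\Big)\Big].$$

The left side is negative, and $u\tanh(u/2)\ge|u|-1$. Let $\bar k=E[k(Z)]$, let $\nu$ be the log-concave law with density $k\rho/\bar k$, and scale $W$ so that $E_\nu W^2=1$. We obtain

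$$E_\nu\big[W^2(|\nabla V|+|V|+|Z|/\mu)\big]\le C.$$

After a change of sign, we may assume that $\partial_tW\ge0$. By (L2), the half-plane $\Pi=\{W\ge1/6\}$ has $\nu(\Pi)\ge1/e-1/6>1/5$. Let $\Pi'=\Pi\cap\{|V|+|t|/\mu\le K\}$. For a large absolute $K$, the last estimate and Markov's inequality give

$$\int_\Pi k\,|\nabla\rho|\le C\bar k,\qquad\int_{\Pi'}k\rho\ge\bar k/10. \tag{16}$$

*Part III: a first bound on $\mu$.* Let $f$ be the density of $Z$, and let $\Theta$ be the projection of $\Pi'$ to the $t$-axis. For $t\in\Theta$, the set $\Pi$ contains a half-line parallel to the $y$-axis that starts at a point where $\rho\ge e^{-K}$. Since $\rho$ vanishes at infinity, the first estimate in (16) implies $\int_\Theta k\le C\bar k$. The second implies $\int_\Theta kf\ge\bar k/10$. Hence $f(t_1)\ge1/C$ for some $|t_1|\le K\mu$.

By (L3) and log-concavity, $f\ge1/C$ on an interval of length $\min\{\mu,1/9\}$ with endpoint $t_1$. Therefore

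$$\alpha\ge E[\sigma'(Z/\mu)]=\mu\bar k\ge\min\{\mu,1/9\}/C.$$

For small $\alpha$, this gives $\mu\le C\alpha$ and $\bar k\ge1/C$.

*Part IV: the logarithm.* Put $\Lambda=40\alpha/\bar k\le C\alpha$. The average of $\int_{\Pi'}k(t)\rho(t+\tau,y)\,dt\,dy$ over $\tau\in[K\mu,K\mu+\Lambda]$ is at most $\Pr\{Z>0\}/\Lambda\le\bar k/20$. The set $\Pi$ is stable under increasing $t$, and $\int k=1$. So for some such $\tau$,

$$\frac{\bar k}{20}\le\int_{\Pi'}k(t)\big(\rho(t,y)-\rho(t+\tau,y)\big)\,dt\,dy\le\int_{\Pi\cap\{|t|\le2K\mu+\Lambda\}}|\partial_t\rho|.$$

On the last domain, $k\ge e^{-C\alpha/\mu}/(4\mu)$. By (16), $1\le C\mu e^{C\alpha/\mu}$. Since $\mu\le C\alpha$, it follows that $C\alpha/\mu\ge\log(1/\alpha)-C$. Proposition 2.2 completes the proof. □

## 3 Results and discussion

The convexity in Theorems 2.4–2.6 is created by the smoothing. Indeed, the original feasible set of (3) is nonconvex for every $\alpha\in(0,1)$. Let $F$ be the distribution function of $\zeta_i$, and choose $r_1<r_2$ with $F(r_1)F(r_2)=1-\alpha$. The points

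$$(x_1,y_1,x_2,y_2)=(1,r_1,\varepsilon,\varepsilon r_2)\quad\text{and}\quad(\varepsilon,\varepsilon r_2,1,r_1)$$

are feasible, while the reliability at their midpoint tends to $F(r_1)^2<1-\alpha$ as $\varepsilon\searrow0$. Similarly, the unsmoothed triangle example has the strictly concave boundary $y=\sqrt{(1-\alpha)(1-\theta^2)}$ near $\theta=0$.

The first example shows that $\lambda>0$ is necessary in Theorem 2.4. Without it, smoothing can destroy convexity at every width.

*Example 3.1* Let $\zeta\sim N(0,1/4)$, $X=[0,1]\times[1,2]\times\mathbb R$, and

$$c_1=\zeta-x_3,\qquad c_2=(1+x_1)\zeta-x_2-x_3.$$

Both rows increase with $\zeta$. Hence $\Omega$ is the polyhedron obtained by replacing $\zeta$ with its $(1-\alpha)$-quantile. We show that $\Omega_\mu$ is nonconvex for all $\mu>0$ and $\alpha\in(0,1)$.

For $K\ge2$, restrict to $(x_1,x_2)=\theta(1/K,1)$ with $1\le\theta\le2$. Then $c=\zeta+\theta U-x_3$, where $U=(\zeta/K-1)_+$. This section of $\Omega_\mu$ is the epigraph of a smooth function $y(\theta)$. At $\theta=3/2$, let $\nu$ be the law of $\zeta$ weighted by $\sigma'((\zeta+\theta U-y)/\mu)$ and normalized. Implicit differentiation gives

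$$y'=E_\nu U,\qquad\mu y''=E_\nu[(1-2\sigma)(U-y')^2],$$

with $\sigma$ evaluated at the same argument.

As $K\to\infty$, the value $y$ stays bounded. So for large $K$, we have $\nu(\zeta>K)<1/4$, and $1-2\sigma\le-1/2$ on $\{\zeta>K\}$. Elsewhere $U=0$. Therefore

$$\mu y''\le-\tfrac12E_\nu U^2+2(E_\nu U)^2\le\big(2\nu(\zeta>K)-\tfrac12\big)E_\nu U^2<0.$$

Thus $\mu_{\mathcal G(2,0)}(\alpha)=\infty$.

The second example measures what a guarantee of convexity costs in accuracy.

*Example 3.2* Minimize $x$ subject to $\Pr\{\zeta-x\le0\}\ge1-\alpha$. Take either $\zeta$ standard normal and $\mathcal C=\mathcal G(m,\lambda)$ with $m\ge2$, $\lambda>0$, or $\zeta$ standard exponential and $\mathcal C=\mathcal I$. Let $\mu=\mu(\alpha)$ be any rule that guarantees convexity throughout $\mathcal C$, and let $x_\mu$ solve the smoothed problem. Then

$$\limsup_{\alpha\searrow0}\frac{p(x_\mu)}\alpha\le\frac1{\sqrt2}.$$

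To prove this, let $\bar F$ be the tail of $\zeta$, so that

$$\frac\alpha{p(x_\mu)}=\int\sigma'(t)\,\frac{\bar F(x_\mu-\mu t)}{\bar F(x_\mu)}\,dt.$$

Since $p(x_\mu)\le2\alpha$, we have $x_\mu\to\infty$, and $x_\mu\ge(1-o(1))\ell$ in the normal case. Pass to a subsequence along which $\mu x_\mu$ (normal case) or $\mu$ (exponential case) has a limit $\beta$. By Theorem 2.3, $\beta\in[\beta_*,\infty]$.

If $\beta$ is finite, the ratio in the integral tends to $e^{\beta t}$. If $\beta=\infty$, it tends to infinity for $t>0$. In either case, Fatou's lemma bounds the lower limit of the integral from below by $M(\beta_*)=\sqrt2$.

So any such rule leaves, asymptotically, at least 29% of the permitted risk unused in this example. For a single log-concave row there is no such loss. With $\mu=2K_0\alpha/\log(1/\alpha)$, the set $\Omega_\mu$ is convex for small $\alpha$ by Theorem 2.6. By (15) and (L2), $|\tilde p-p|=O(\alpha/\log(1/\alpha))$ wherever the standard deviation is bounded away from zero.

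## 4 Conclusions

For affine constraints and small risk levels, we determined how much sigmoid smoothing guarantees a convex feasible set. The same constant $\beta_*$ governs nondegenerate Gaussian rows and independent log-concave rows. In both classes, a width that guarantees convexity can distort the risk by a factor of at least $\sqrt2$ in the limit. For one log-concave row with variance bounded away from zero, convexity is compatible with a vanishing relative error.

The results concern the exact expectation $\tilde p$, not its sample average. They give no explicit range of $\alpha$, and in Theorem 2.4 that range may depend on $m$ and $\lambda$. The best constant in Theorem 2.6 is not determined.

## References

1. Ren, Y.H., Xiong, Y., Yan, Y.H., Gu, J.: A smooth approximation approach for optimization with probabilistic constraints based on sigmoid function. *J. Inequal. Appl.* (2022)
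2. Hong, L.J., Yang, Y., Zhang, L.W.: Sequential convex approximations to joint chance constrained programs: a Monte Carlo approach. *Oper. Res.* **59**, 617–630 (2011)
3. Prékopa, A.: Stochastic Programming. Kluwer, Dordrecht (1995)
4. Kataoka, S.: A stochastic programming model. *Econometrica* **31**, 181–196 (1963)
5. Meyer, M., Reisner, S.: A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata* **37**, 327–337 (1991)
6. Lagoa, C.M., Li, X., Sznaier, M.: Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM J. Optim.* **15**, 938–951 (2005)
7. Henrion, R., Strugarek, C.: Convexity of chance constraints with independent random variables. *Comput. Optim. Appl.* **41**, 263–276 (2008)
8. van Ackooij, W., Malick, J.: Eventual convexity of probability constraints with elliptical distributions. *Math. Program.* **175**, 1–27 (2019)
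9. Zhang, H., Lisser, A.: Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables. arXiv:2609.15403 (2026)
10. Rockafellar, R.T., Uryasev, S.: Optimization of conditional value-at-risk. *J. Risk* **2**, 21–41 (2000)
11. Nemirovski, A., Shapiro, A.: Convex approximations of chance constrained programs. *SIAM J. Optim.* **17**, 969–996 (2006)
12. Cao, Y., Zavala, V.M.: A sigmoidal approximation for chance-constrained nonlinear programs. arXiv:2004.02402 (2020)
13. Peña-Ordieres, A., Luedtke, J.R., Wächter, A.: Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM J. Optim.* **30**, 2221–2250 (2020)
14. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **30**, 307–358 (2007)
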